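# STEP SIZE IS NOT THE OBSTACLE: A SHORT PROOF THAT DISCREPANCY WEIGHTING CAN HURT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Why can a gate that favors reproducible teacher actions lose to constant weighting? Anonymous (2026) exhibits this effect in a two-agent game with an optimal teacher, an exact auxiliary, and Jensen–Shannon divergence (JSD) imitation steps of equal logit norm. The original proof first compares directional derivatives, then uses a Hessian bound and a Taylor remainder to cover small steps. We replace both stages by one sign computation. Along the difference of the two update directions, the derivative of team return is a sum of three terms, each negative on a half-plane that contains the initial policy and both updates. The original proposition follows in full, and its restriction on the step size disappears: the gated update has strictly lower return at every positive step size.

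## 1 INTRODUCTION

A student with limited information cannot reproduce every action of a privileged teacher. One response is to fit an auxiliary policy on the student's information and give more weight to the targets it predicts well (Weihs et al., 2021). The main theorem of Anonymous (2026, Proposition 1) shows that this preference can be costly for a team. In a small coordination game, a gated imitation step earns less than a constant-weight step of the same length, provided that length is below an explicit threshold.

That threshold comes from the proof, which finds a negative derivative at the initial policy and bounds the curvature to see how long its effect lasts. But is a curvature bound needed? We show that the same derivative is negative wherever the logit gap between the agents is at least its initial value. Both updates widen this gap. Return therefore decreases along the whole segment from the constant-weight endpoint to the gated endpoint.

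The paper contributes:

- A self-contained proof of the proposition in which a single identity gives both the infinitesimal and the finite-step comparison (Section 3.1, with all details in Appendix A).
- From the same argument, the extension to every positive step size, which separates the effect of a long step from that of repeated imitation (Section 3.2).

## 2 The game and its imitation updates

The setting is that of Anonymous (2026, Section 3). All logarithms are natural, and $\sigma$ is the logistic sigmoid.

### 2.1 What the team earns

Two students try to guess an unobserved bit $Z\sim\mathrm{Bernoulli}(3/4)$. They act independently, and the reward is one if both are right and zero otherwise. With logits $y=(y_1,y_2)$, student $i$ guesses one with probability $x_i=\sigma(y_i)$, so the return is

$$R(y)=\tfrac34x_1x_2+\tfrac14(1-x_1)(1-x_2)=\left(x_1-\tfrac14\right)\left(x_2-\tfrac14\right)+\tfrac3{16}. \tag{1}$$

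We reserve $\theta$ for the initial logits and $p_i=\sigma(\theta_i)$ for the initial probabilities. The teacher sees $Z$ and gives each student the target $T_Z$, the point mass at $Z$. Averaging over the bit gives the exact auxiliary $q=\mathrm{Bernoulli}(3/4)$.

### 2.2 What the gate changes

Write $\ell_z(p)=\mathrm{JSD}(T_z,\mathrm{Bernoulli}(p))$. For fixed target weights $(w_0,w_1)$, the population imitation loss is

$$L(\theta)=\sum_{i=1}^2\left[\tfrac34w_1\ell_1(p_i)+\tfrac14w_0\ell_0(p_i)\right]. \tag{2}$$

The discrepancy gate sets $w_z=\exp[-\alpha\,\mathrm{JSD}(T_z,q)/\log2]$ with $\alpha>0$. Since $q$ is closer to $T_1$ than to $T_0$, it gives $w_1>w_0$. Only this ordering matters below.

Let $g=-\nabla L(\theta)$. Let $v$ be the same negative gradient with both weights replaced by their population mean $m=(w_0+3w_1)/4$.

## 3 THE GATED UPDATE IS WORSE AT EVERY STEP SIZE

### 3.1 A comparison along the chord

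**Proposition 1 (Disadvantage at every equal update norm)** *Let $0<p_1<p_2<1/4$ and $0\le w_0<w_1<\infty$. Put $d_g=g/\|g\|_2$, $d_m=v/\|v\|_2$, and $\delta=\nabla R(\theta)\cdot(d_g-d_m)$. Then $\delta<0$, and*

$$R(\theta+\eta d_g)<R(\theta+\eta d_m)\qquad\textit{for every }\eta>0.$$

Each update moves the logits by Euclidean distance $\eta$. Proposition 1 of Anonymous (2026) is this statement restricted to $0<\eta<-4\delta$.

**Proof sketch.** Both directions have slope between $1$ and $e^{\theta_2-\theta_1}$, and the gated one is steeper. Because they have equal length, their difference is perpendicular to their sum $c=d_g+d_m$. At any point $y$, this makes $\nabla R(y)\cdot(d_g-d_m)$ a positive multiple of

$$3\,(c_1e^{y_1}-c_2e^{y_2})+2\,(c_1-c_2)+(c_2e^{-y_2}-c_1e^{-y_1}).$$

All three terms are negative on the half-plane $y_2-y_1\ge\theta_2-\theta_1$. This half-plane contains $\theta$ and the chord joining the two updated policies, which gives both conclusions. The full argument is in Appendix A.

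### 3.2 Why a long step differs from a long run

Anonymous (2026, Section 3.2) also shows that, for positive weights, continuous-time imitation ends at a better policy with the gate than without it. One might therefore expect a single gated step to win once it is long enough. Proposition 1 excludes this, even for steps that carry both students far beyond probability $1/4$.

The two results are compatible. A single step keeps its initial direction, and both rays approach the policy that always guesses one. The flows keep recomputing their directions and settle at different interior policies. Their reversal requires this recomputation.

## 4 Related work

**The original counterexample.** The game, the small-step proposition, and the only earlier proof we know are due to Anonymous (2026, Appendix P). We keep that proof's gradient formula and its observation that the gated direction is steeper. Our upper bound on the slope is a weaker form of one used there. All three facts are derived again in Appendix A. The new ingredients are the lower bound on the slope and the half-plane argument. Table 1 compares the two proofs.

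Table 1: **What each proof uses after computing the imitation gradients.**

| Stage | Anonymous (2026) | This paper |
|---|---|---|
| Locating the directions | Order their slopes and compare them with the slope of $\nabla R(\theta)$ | Order their slopes and place them in $(1,e^{\theta_2-\theta_1})$ |
| Sign of $\delta$ | Differentiate the normalized directional derivative with respect to slope | Read the signs of three terms |
| Finite steps | Bound the Hessian entries, its operator norm, and the Taylor remainder | Use the same three signs |
| Steps covered | $0<\eta<-4\delta$ | All $\eta>0$ |

**Privileged teachers and student utility.** ADVISOR weights imitation exponentially in the discrepancy between a teacher and an auxiliary (Weihs et al., 2021). In language-model distillation, Feng et al. (2026) give a perfect privileged teacher that induces no student update. Ardywibowo et al. (2026) characterize the teachers whose local distillation update is a positive multiple of the reward gradient. These results concern the choice of teacher. The comparison here fixes the teacher and varies the weights.

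**Comparisons at equal norm.** Showing that a function decreases as two coordinates move apart, by checking one directional derivative, is the idea behind the Schur–Ostrowski criterion (Marshall et al., 2011). Pinelis (2014) compares Gaussian probabilities under shifts of equal Euclidean norm by rotating the shift toward the diagonal. Our argument is in this tradition, although its circle of updates is centered off the diagonal and it uses no majorization theorem.

## 5 Discussion and conclusion

The counterexample has a direct geometric explanation. Constant weighting already moves the leading student farther than the lagging one. At equal norm, the gate adds to this imbalance, and it takes more from the lagging student's logit than it gives to the leader's. The three-term identity shows that this exchange lowers return at the initial policy and at every distance along the updates.

**Limitations.** The proof concerns one pure-imitation step in this game, measured in Euclidean logit norm. It does not reprove the source paper's separate results on Fisher distance, equal KL, or continuous flow. It determines the sign of the return difference without claiming that the difference is large or that it explains neural training.

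## AI use statement

A language model developed the proof and wrote this paper. The proof uses no computer calculation and has not been checked by a proof assistant.

## A COMPLETE PROOF OF PROPOSITION 1

**Gradients.** Put $a(p)=\log(1+1/p)$ and $b(p)=a(1-p)$. With $H$ the binary entropy, $\ell_1(p)=H(\frac{1+p}{2})-\frac12H(p)$ and $\ell_0(p)=\ell_1(1-p)$, so $\ell_1'=-a/2$ and $\ell_0'=b/2$. Writing $\lambda=w_0/w_1\in[0,1)$, Equation 2 gives

$$g_i=\frac{w_1}{8}\,G_\lambda(p_i),\qquad v_i=\frac m8\,G_1(p_i),\qquad\text{where }G_\lambda=p(1-p)(3a-\lambda b).$$

**Slopes.** On $(0,1/4]$, $a$ decreases, $b$ increases, and $a>b>0$. Hence $g$ and $v$ have positive entries, $G_\lambda/p$ strictly decreases, and $G_\lambda/G_1=1+(1-\lambda)b/(3a-b)$ strictly increases.

The function $G_1$ also strictly increases there. Indeed, $3a-b$ is at least its value $\log(375/7)$ at $p=1/4$. This exceeds $3.9$, since $e^{3.9}=e^4/e^{0.1}<55/1.1=50$. Thus

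$$G_1'(p)=(1-2p)(3a-b)-\frac{3(1-p)}{1+p}-\frac{p}{2-p}\;>\;3.9\,(1-2p)+4-\frac6{1+p}-\frac2{2-p}.$$

The right side is concave and equals $9/10$ at $p=0$ and $1/140$ at $p=1/4$, so it is positive in between. Applying the three monotonicities to $p_1<p_2$, and using $e^{\theta_i}=p_i/(1-p_i)$, gives

$$1<\frac{v_2}{v_1}<\frac{g_2}{g_1}<\frac{p_2}{p_1}<e^{\theta_2-\theta_1}. \tag{3}$$

**One sign on a half-plane.** Let $c=d_g+d_m$. Its slope lies between those of $v$ and $g$, so $0<c_1<c_2<e^{\theta_2-\theta_1}c_1$. The difference of two unit vectors is perpendicular to their sum, and $d_g$ is the steeper one. Therefore $d_g-d_m=k(-c_2,c_1)$ for some $k>0$.

For any $y\in\mathbb R^2$, put $x_i=\sigma(y_i)$ and $s_i=x_i(1-x_i)$. By Equation 1, $\nabla R(y)=\big(s_1(x_2-\frac14),\,s_2(x_1-\frac14)\big)$. Substituting

$$\frac{4x_i-1}{s_i}=\frac3{1-x_i}-\frac1{x_i}=3e^{y_i}+2-e^{-y_i}$$

yields

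$$\nabla R(y)\cdot(d_g-d_m)=\frac{ks_1s_2}{4}\Big[3\,(c_1e^{y_1}-c_2e^{y_2})+2\,(c_1-c_2)+(c_2e^{-y_2}-c_1e^{-y_1})\Big]. \tag{4}$$

On the half-plane $y_2-y_1\ge\theta_2-\theta_1$, we have $y_1<y_2$ and $c_1<c_2<e^{y_2-y_1}c_1$. Each of the three terms in Equation 4 is therefore negative.

Taking $y=\theta$ gives $\delta<0$. For any $\eta>0$, both $\theta+\eta d_m$ and $\theta+\eta d_g$ lie in the half-plane, because both directions have slope greater than one. The segment from the first point to the second lies there too, and has direction $d_g-d_m$. Hence $R$ strictly decreases along it, and $R(\theta+\eta d_g)<R(\theta+\eta d_m)$. ∎
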